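# Limits of the Bayesian Bootstrap in the Dense Additive Proportional Hazards Model: Minimax Rates from Ranks under a Uniform Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized additive proportional hazards model, the Bayesian bootstrap posterior of the link function uses the survival times only through their ranks. We determine what this reduction costs when the number $b$ of components satisfies $n^\eta\le b\le n^{1-\eta}$. We assume independent uniform covariates, components of known integer smoothness $p$ and of order one on average, censoring times bounded away from zero, and a baseline hazard bounded above and below. The minimax rate per component is $\rho=\max\{n^{-p/(2p+1)},(b/n)^p\}$ from the full data. From the ranks it is
$$\rho+\min\{v^{3/2}n^{-1/2},\ vn^{-2p/(4p+1)},\ 1\},\qquad v=\max\{1,b\rho^2\}.$$
Both rates are exact up to constants. Hence ranks are rate optimal if and only if $b=O(n^{(4p+1)/(4p+3)})$. Beyond that point, no prior on the link makes the Bayesian bootstrap posterior minimax. Just past the boundary, the rank rate is attained by reading the size of the log hazard ratios from the skewness of the extreme value distribution.

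**Keywords:** Bayesian bootstrap, generalized additive model, minimax lower bound, partial likelihood, rank statistics.

**MSC2020 subject classifications:** Primary 62C20; secondary 62F15, 62G20, 62N02.

## 1 Introduction

The generalized additive proportional hazards (GA-PH) model specifies the hazard of a survival time, given covariates $z=(z_1,\dots,z_b)$, as
$$\lambda(t\mid z)=\lambda_0(t)\exp f(z),\qquad f(z)=\sum_{a=1}^b f_a(z_a).\tag{1}$$
Kim, Yoo and Kim (2024) combine a spline prior on $f$ with the Bayesian bootstrap (BB) prior of Kim and Lee (2003) on $\lambda_0$. For fixed $b$ they obtain the contraction rate $(n/\log n)^{-p/(2p+1)}$. They motivate additivity by problems in which $b$ is large, and the BB prior by the fact that it reduces the likelihood to the partial likelihood. We ask how far these two ideas can be pushed together.

The partial likelihood discards everything about the times except their ranks. This is harmless in the linear model (Begun et al., 1983) and in the additive model with fixed $b$ (Huang, 1999). High-dimensional versions of (1) have been studied under sparsity (Bradic and Song, 2015). Underwood et al. (2025) prove a minimax lower bound for a kernel Cox model, holding the baseline fixed. For non-sparse additive *regression*, the squared risk $bn^{-2p/(2p+1)}$ has been established under growth conditions on $b$ (Sadhanala and Tibshirani, 2019). Ferrere et al. (2026) obtain it for $b\log n=o(n^{2p/(2p+1)})$. None of these results separates ranks from times.

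Our contributions are (i) a lower bound for all rank procedures, and hence for the BB posterior under every prior on $f$, (ii) a rank estimator that attains this bound, and (iii) the exact rate from the full data. Under the conditions of Section 3, these give both minimax rates for every $b\asymp n^\beta$ with $0<\beta<1$, without logarithmic gaps.

The mechanism is visible in the transformation form of the model (see Doksum, 1987). Let $X$ be the survival time, $\Lambda_0$ the cumulative baseline hazard and $\gamma$ Euler's constant. Then
$$y(X)=f(Z)+\xi,\qquad y(t)=-\log\Lambda_0(t)-\gamma,\tag{2}$$
where $\xi$ is a centred Gumbel variable independent of $Z$. Multiplying (2) by a positive constant changes no rank. So ranks reveal the size of $f$ only by comparison with the size of $\xi$. When $b\gg n^{2p/(2p+1)}$, the part of $f$ that cannot be estimated has variance $v\gg1$ and hides $\xi$. One must then measure a cumulant of $\xi$ through this cover. The variance can be measured with error $vn^{-2p/(4p+1)}$ and the third cumulant with error $v^{3/2}n^{-1/2}$, each up to an added $\rho$ and in the range where it is needed. We show that nothing does better than the better of the two.

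Several ingredients come from earlier work. Omitted covariates are known to distort Cox coefficients (Struthers and Kalbfleisch, 1986). Trading noise for a rapidly oscillating signal is the standard device for quadratic functionals and variance estimation (Bickel and Ritov, 1988; Shen et al., 2020). The closest high-dimensional results estimate the noise level of a dense linear regression whose coefficients cannot be estimated (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Identifying a scale by third cumulants goes back to Geary (1942), and cubic functionals are treated by Kerkyacharian and Picard (1996). The new difficulties here are that the response is censored and known only up to a monotone map, and that the law of the noise is fixed and non-Gaussian. The latter creates the skewness regime.

Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material that follows.

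## 2 Model, prior and posterior

### 2.1 Model and data

We observe $n$ independent copies $(T_i,\delta_i,Z_i)$, collected in $D_{(1:n)}$. Here $T_i=\min(X_i,C_i)$ and $\delta_i=\mathbb I(X_i\le C_i)$. The survival time $X_i$ follows (1), and $C_i$ has law $G$ and is independent of $(X_i,Z_i)$.

Fix an integer $p\ge1$ and constants $0<A_0<A/\sqrt{12}$. Let $\|\cdot\|$ be the norm of $L^2([0,1]^b)$, and put
$$\Theta=\Big\{f=\sum_a f_a:\ \int_0^1f_a=0,\ \|f_a\|_\infty\le A,\ f_a^{(p-1)}\text{ is $A$-Lipschitz},\ \|f\|^2\ge A_0^2b\Big\}.$$
The bound $A$ applies to each component, so the link itself is not bounded uniformly in $b$. The last condition says that the model is dense. The loss is the root mean squared error per component,
$$d(f,f')=b^{-1/2}\|f-f'\|.$$

### 2.2 Prior and BB posterior

The *rank data* consist of all $(Z_i,\delta_i)$ and all $\mathbb I(T_i\le T_j)$. A *rank procedure* is a possibly randomized function of the rank data.

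Let $\pi_n$ be any proper prior on $f$, which may depend on the rank data. With the BB prior on the baseline, the posterior of $f$ is
$$\pi_n(df\mid D_{(1:n)})\propto\prod_{i:\delta_i=1}\frac{e^{f(Z_i)}}{\sum_{j:T_j\ge T_i}e^{f(Z_j)}}\ \pi_n(df).\tag{3}$$
A draw from (3) is a rank procedure. This covers sieve, hierarchical, spike-and-slab and Gaussian process priors.

## 3 Minimax rates of $f$

We use four conditions, in which all constants and the law $G$ are fixed.

- **(A1)** $G$ is supported in $[\tau_0,\tau]$, where $0<\tau_0\le\tau<\infty$.
- **(A2)** $Z$ is uniform on $[0,1]^b$.
- **(A3)** $a_1\le\lambda_0\le a_2$ on $[0,\tau]$, where $0<a_1<a_2$.
- **(A4)** $n^\eta\le b\le n^{1-\eta}$, where $\eta>0$.

Condition (A3) is that of Kim, Yoo and Kim (2024), and (A2) is a special case of their design condition. Censoring at the fixed time $\tau$ satisfies both (A1) and their censoring condition. Unless stated otherwise, suprema run over $f^*\in\Theta$ and baselines satisfying (A3).

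Define
$$\rho=\max\{n^{-p/(2p+1)},(b/n)^p\},\qquad v=\max\{1,b\rho^2\}=\max\{1,b(b/n)^{2p}\},$$
$$\alpha_2=vn^{-2p/(4p+1)},\qquad \alpha_3=v^{3/2}n^{-1/2},\qquad \epsilon=\rho+\min\{\alpha_2,\alpha_3,1\}.$$

### 3.1 The rate when only ranks are used

**Theorem 1.** *Under (A1)–(A4), there is $c>0$ such that, for all large $n$ and every rank procedure $\hat f$,*
$$\sup P\{d(\hat f,f^*)\ge c\epsilon\}\ge c.$$

**Theorem 2.** *Under (A1)–(A4), there is a rank procedure $\hat f$, depending on $p,A,A_0,\eta$, such that for every $M_n\to\infty$,*
$$\sup P\{d(\hat f,f^*)\ge M_n\epsilon\}\to0.$$

We summarize such a pair of statements by saying that the minimax rate is $\epsilon$.

### 3.2 The rate when the times are used

**Theorem 3.** *Assume (A1), (A2) and (A4), and allow all estimators based on $D_{(1:n)}$.*

*(i) Over baselines satisfying (A3), the minimax rate is $\rho$.*

*(ii) Over all positive, locally integrable baselines with $\Lambda_0(\tau_0)\ge a_1\tau_0$, the minimax rate is $\epsilon$. The lower bound already holds for the Weibull baselines in this class.*

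Table 1 compares the two rates for $b\asymp n^\beta$. Put $\beta_*=1-4p/\{(2p+1)(4p+1)\}$.

| Range of $\beta$ | Times, under (A3) | Ranks |
|---|---|---|
| $0$ to $\frac{2p}{2p+1}$ | $n^{-p/(2p+1)}$ | $n^{-p/(2p+1)}$ |
| $\frac{2p}{2p+1}$ to $\frac{4p+1}{4p+3}$ | $(b/n)^p$ | $(b/n)^p$ |
| $\frac{4p+1}{4p+3}$ to $\beta_*$ | $(b/n)^p$ | $b^{(6p+3)/2}n^{-(6p+1)/2}$ |
| $\beta_*$ to $\frac{4p}{4p+1}$ | $(b/n)^p$ | $(bn^{-4p/(4p+1)})^{2p+1}$ |
| $\frac{4p}{4p+1}$ to $1$ | $(b/n)^p$ | $1$ |

*Table 1: Minimax rates. For $p=1$ the break points are $2/3$, $5/7$, $11/15$ and $4/5$.*

For example, when $p=1$ and $b=n^{3/4}$, the times give $n^{-1/4}$ and the ranks give $n^{-3/20}$.

**Corollary 1.** *Assume (A1)–(A4). For every sequence of priors and all large $n$, the BB posterior satisfies*
$$\sup E\,\pi_n\big(d(f,f^*)\ge c\epsilon\mid D_{(1:n)}\big)\ge c.$$
*Moreover, $\epsilon=O(\rho)$ if and only if $b=O(n^{(4p+1)/(4p+3)})$. If $b/n^{(4p+1)/(4p+3)}\to\infty$, no BB posterior contracts uniformly at the minimax rate $\rho$.*

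**Remark.** By Theorem 3(ii), one unknown Weibull shape parameter already causes the whole loss. Condition (A3) fixes that shape near $t=0$, and the BB prior cannot use this information.

## 4 Concluding remarks

The results concern growing $b$ and do not conflict with the contraction rate for fixed $b$. The estimator of Theorem 2 is a theoretical construction that uses the known smoothness and the known covariate law. We have not shown that any BB posterior attains $\epsilon$.

The lower bounds carry over to every larger class of designs. The exact rate for an unknown dependent design remains open, as does adaptation to $p$.

## Supplementary Material

### S1 Notation

Constants $c,C$ depend only on the fixed quantities, $n$ is large, and all $O_P$ bounds are uniform in the parameter. The baseline beyond $\tau$ does not affect the data, so we take it to be a positive constant there, and (2) holds. The density of $\xi$ is a Schwartz function. Its cumulants are denoted by $\kappa_k$, with $\kappa_2=\pi^2/6$ and $\kappa_3=2\sum_{j\ge1}j^{-3}>0$.

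An *additive* function is $u=u_0+\sum_{a\ge1} u_a(z_a)$ with $u_0$ constant and $\int u_a=0$. Thus $\|u\|^2=u_0^2+\sum_a\|u_a\|^2$. Throughout, $K'=\lceil (n/b)n^{1/(4p+1)}\rceil$, so that
$$bK'^{-2p}\le\alpha_2,\qquad v\sqrt{bK'}/n\asymp\alpha_2.\tag{4}$$
When $v>1$, the two sides of the first inequality have the same order.

### S2 Lower bounds

We use two published results.

**(F1)** (Cai et al., 2022, Theorem 3.5.) Let $B$ have $n$ rows and independent centred entries bounded by a constant. Let $\sigma_R^2$ and $\sigma_C^2$ be the largest row sum and column sum of their variances. Then
$$E\|BB^\top-EBB^\top\|_{\rm op}\le C\big(\sigma_R\sigma_C+\sigma_C^2+\sigma_R\sqrt{\log n}+\log n\big).$$

**(F2)** (Lytova and Pastur, 2009, Proposition 3.1.) If $E|x|^{m+1}<\infty$ and $F$ has $m$ bounded continuous derivatives, then
$$E[xF(x)]=\sum_{k=1}^m\frac{\kappa_k(x)}{(k-1)!}EF^{(k-1)}(x)+O\big(E|x|^{m+1}\|F^{(m)}\|_\infty\big),$$
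where $\kappa_k(x)$ is the $k$th cumulant and the implied constant depends only on $m$.

Let $\varpi(x)\propto\exp\{-1/(1-x^2)\}$ be a density on $(-1,1)$, with variance $\varsigma^2$. All the integrals $\int(\varpi^{(l)})^2/\varpi$ are finite. The next lemma shows that this bounded prior smooths as well as a Gaussian one. We write $\|\cdot\|_F$ for the Euclidean norm of a tensor.

**Lemma 1.** *Let $\theta$ have independent coordinates with density $\varpi$. Let $\Gamma$ have $n$ rows and satisfy $\Gamma\Gamma^\top\succeq\mu I$ with $\mu>0$. For measurable $|h|\le1$, put $F(x)=Eh(\Gamma\theta+x)$. Then $F$ is smooth, and every tensor $S$ of order $k$ satisfies*
$$\sup_x|D^kF(x)[S]|\le C_k\mu^{-k/2}\|S\|_F.$$

*Proof.* Let $\Gamma^+=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$ and let $q$ be the density of $\theta$. Then $F(x)=\int h(\Gamma t)q(t-\Gamma^+x)\,dt$. Put $S'=(\Gamma^+)^{\otimes k}S$, so that $\|S'\|_F\le\mu^{-k/2}\|S\|_F$. Differentiation and the Cauchy–Schwarz inequality give
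$$|D^kF(x)[S]|\le\Big\|\sum_{j_1,\dots,j_k}S'_{j_1\dots j_k}\,\partial_{j_1}\cdots\partial_{j_k}q/q\Big\|_{L^2(q)}.$$
Terms with different sets $\{j_1,\dots,j_k\}$ are orthogonal, since $\int\varpi^{(l)}=0$ for $l\ge1$. Each set arises from at most $k^k$ tuples, and each ratio has bounded norm. Hence the right side is at most $C_k\|S'\|_F$. ∎

**The priors.** Fix a smooth $\chi$ supported in $(0,1)$ with $\int\chi=\int z\chi(z)\,dz=0$ and $\int\chi^2=1$. For $k\le K$ put $\chi_{K,k}(z)=\chi(Kz-k+1)$. Let $B_K$ be the $n\times bK$ matrix with entries $\chi_{K,k}(Z_{ia})$.

Take $K=\lceil L_0\rho^{-1/p}\rceil$ with a large constant $L_0\ge2$, and fix $c_0\in(\sqrt{12}A_0,A)$. For $0\le u\le c_2\min(\alpha_2,\alpha_3,1)$, define
$$f^{u}_a(z)=\frac1{\sqrt{1-u}}\Big\{c_0(z-\tfrac12)+c_1K^{-p}\sum_k\theta_{ak}\chi_{K,k}(z)+\sqrt{\frac{u\kappa_2}{b\varsigma^2}}\sum_k\theta'_{ak}\chi_{K',k}(z)\Big\}.$$
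All $\theta_{ak},\theta'_{ak}$ are independent with density $\varpi$. We use $u>0$ only when $v>1$, and then $uK'^{2p}/b\le Cc_2$ by (4). The bumps are orthogonal to linear functions, so $\|f_a^u\|^2\ge c_0^2/12$. Hence $f^u\in\Theta$ when $c_1$ and $c_2$ are small.

Put $\Gamma=c_1K^{-p}B_K$. Let $y_0$ be the map in (2) for the constant baseline $(a_1+a_2)/2$.

**The bound $\rho$ for all estimators.** Take $u=0$ and the constant baseline, condition on the covariates, and reveal the uncensored times. The Fisher information for $\theta$ is $\Gamma^\top\Gamma$.

At least half of its $bK$ eigenvalues are at most $C$. Indeed, if $\rho=(b/n)^p$, its rank is at most $n\le bK/2$. Otherwise its trace is at most $CK^{-2p}nb\le CbK$.

By the van Trees inequality (Gill and Levit, 1995), the Bayes squared error along a unit eigenvector with eigenvalue $\mu$ is at least $(\mu+\int\varpi'^2/\varpi)^{-1}$. So every estimator has $E|\hat\theta-\theta|^2\ge cbK$.

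Given $\hat f$, define $\hat\theta$ by projecting on the bumps and truncating to $[-1,1]$. Then $|\hat\theta-\theta|^2\le4bK$, so $|\hat\theta-\theta|^2\ge c'bK$ with probability at least $c'$. On that event, Bessel's inequality gives
$$d(\hat f,f^0)^2\ge c_1^2b^{-1}K^{-2p-1}|\hat\theta-\theta|^2\ge c\rho^2.$$

**Proof of Theorem 1 and of the lower bound in Theorem 3(ii).** By the preceding bound, we may assume $\alpha_3>\rho$. This forces $v>1$, so $\rho=(b/n)^p$ and $v=b\rho^2$. It also gives $v^2>n/b=(n/v)^{1/(2p+1)}$, that is,
$$v^{4p+3}>n.\tag{5}$$

*Step 1: the two hypotheses.* Let $u=c_2\min(\alpha_2,\alpha_3,1)$. We compare $f^0$ with the constant baseline against $f^u$ with the Weibull baseline defined by $y_u=(1-u)^{-1/2}y_0$. Projection on the linear functions shows that $d(f^0,f^u)\ge c_0u/(2\sqrt{12})$ for all values of the coefficients.

Let $x_j$ be the columns of $(\kappa_2/b\varsigma^2)^{1/2}B_{K'}$, let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$, and put
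$$U_t=\sqrt{1-t}\,\boldsymbol\xi+\sqrt t\sum_j\theta'_jx_j .$$
By (2), the vector $(y_0(X_i))_i$ is a common function of the covariates plus $\Gamma\theta+U_0$ under the first hypothesis, and plus $\Gamma\theta+U_u$ under the second.

*Step 2: good designs.* Put $S_2=\kappa_2(b^{-1}B_{K'}B_{K'}^\top-I)$. With probability at least $3/4$,
$$\Gamma\Gamma^\top\succeq cvI,\qquad \max_j|x_j|\le C,\qquad \|S_2\|_F\le Cn^{2p/(4p+1)}.\tag{6}$$

For the first claim, condition on the cells $\lceil KZ_{ia}\rceil$. The entries of $B_K$ are then independent and centred, $EB_KB_K^\top=bI$, and $\sigma_R^2=b$. Also $\sigma_C^2$ is the largest cell count. By Chernoff's bound it is at most $2n/K\le2b/L_0$ with probability tending to one. For large $L_0$, (F1) gives $B_KB_K^\top\succeq(b/2)I$ with probability at least $0.9$, and $bK^{-2p}\asymp v$.

The second claim holds because every cell of length $1/K'$ contains at most $b$ points, with probability tending to one.

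For the third, the entries of $S_2$ are centred. The diagonal ones have variance $O(1/b)$ and the others have variance $\kappa_2^2/(bK')$. So $E\|S_2\|_F^2\le C\{n/b+n^2/(bK')\}\le Cn^{4p/(4p+1)}$, and Markov's inequality applies.

*Step 3: interpolation.* Fix a design satisfying (6), and let $F$ be as in Lemma 1. Differentiate $EF(U_t)$ and apply (F2), with $m=4p+5$, to each $\xi_i$ and each $\theta'_j$. For $0<t\le u$,
$$\frac{d}{dt}EF(U_t)=\sum_{k=2}^m\frac{E\,D^kF(U_t)[S_k]}{2(k-1)!}+O\Big(v^{-(m+1)/2}\Big\{n+\sum_j|x_j|^{m+1}\Big\}\Big),$$
where
$$S_k=t^{k/2-1}\kappa_k(\theta'_1)\sum_jx_j^{\otimes k}-(1-t)^{k/2-1}\kappa_k\sum_i\mathbf e_i^{\otimes k}$$
and the $\mathbf e_i$ are the coordinate vectors. For $k=2$ this is the matrix $S_2$ above. For $k\ge3$, (6) gives
$$\Big\|\sum_jx_j^{\otimes k}\Big\|_F^2=\sum_{j,l}\langle x_j,x_l\rangle^k\le C\Big\|\sum_jx_jx_j^\top\Big\|_F^2\le Cn.$$
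Also $\sum_j|x_j|^{m+1}\le C\sum_j|x_j|^2\le Cn$. By Lemma 1 and (5),
$$\Big|\frac d{dt}EF(U_t)\Big|\le C\Big(\frac{n^{2p/(4p+1)}}v+\frac{\sqrt n}{v^{3/2}}+\frac n{v^{2p+3}}\Big)\le C\Big(\frac1{\alpha_2}+\frac1{\alpha_3}\Big).$$
The constant does not depend on $c_2$. Integrating over $[0,u]$, the two mixture laws of the data are within total variation distance $1/4+Cc_2\le1/2$. So every estimator has loss at least $cu$ with probability at least $1/4$ under one of the two mixtures. This proves the lower bound in Theorem 3(ii).

*Step 4: restoring (A3).* On $[0,\tau_0]$, replace the Weibull cumulative hazard by its linear interpolant. For small $c_2$ the new baseline satisfies (A3). The change applies an increasing bijection of $[0,\tau_0]$ to the survival times in that interval. All censoring times are at least $\tau_0$, so the rank data are unchanged. Theorem 1 follows. ∎

### S3 Two lemmas on additive sums

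Let $\mathcal G=\{f/\|f\|:f\in\Theta\}$ and $\mathcal I=[(A\sqrt b)^{-1},(A_0\sqrt b)^{-1}]$. The components of any $g\in\mathcal G$ have supremum norm and Lipschitz constant at most $Cb^{-1/2}$. Fix a smooth nonzero $\varphi:\mathbb R\to[0,1]$ supported in $[2,3]$. Put $\omega=\max(b/n,1/b)^{1/4}\le n^{-\eta/4}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

**Lemma 2.** *For $g\in\mathcal G$ and additive $u$, $\ E[\varphi(g(Z))u(Z)^2]\ge c\|u\|^2$.*

*Proof.* Let $\|u\|=1$. Following Lindeberg, replace the pairs $(g_a(Z_a),u_a(Z_a))$ one at a time by Gaussian pairs with the same first two moments. The error of the second-order expansion of $\varphi(x+x')(y+y')^2$ in $(x',y')$ is at most $C(|x'|^3y^2+x'^2|yy'|+|x'|y'^2)$. The total change in expectation is therefore at most
$$C\sum_a\big(b^{-3/2}+b^{-1}\|u_a\|+b^{-1/2}\|u_a\|^2\big)\le Cb^{-1/2}.$$
The Gaussian expectation is $E[\varphi(N_1)(u_0+t_1N_1+t_2N_2)^2]$, with independent standard normals $N_1,N_2$ and $u_0^2+t_1^2+t_2^2=1$. This is a fixed positive definite form in $(u_0,t_1,t_2)$. ∎

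**Lemma 3.** *Let $g\in\mathcal G$, $\sigma\in\mathcal I$ and $V=g(Z)+\sigma\xi$.*

*(i) The density of $V$ is within $Cb^{-1/2}$ of $\phi$, and its derivative is bounded by $C$.*

*(ii) If $V'$ is built from $(g',\sigma')\in\mathcal G\times\mathcal I$, the two distribution functions differ by at most*
$$C\big(b^{-1/2}\|g-g'\|+b^{-1}|\sigma'/\sigma-1|+e^{-cb}\big).$$

*(iii) Let $1\le\nu\le\sqrt b$ and $\zeta=\nu/\sqrt b$. Let $r$ be additive and centred, with $\|r\|^2\le C\nu$, $\max_a\|r_a\|_\infty\le C\omega$ and $|\langle r,g\rangle|\le C\zeta$. Put $R=r(Z)+\xi$, $k_j=ER^j$, and*
$$H_1=R,\qquad H_2=R^2-k_2,\qquad H_3=R^3-3k_2R-k_3.$$
*Then the signed measure $E[H_j;V\in dx]$ has a density. This density and its derivative are bounded by $C\zeta$ for $j=1,2$, and by $C(\zeta^2+\omega\zeta+b^{-1/2})$ for $j=3$.*

*Parts (i) and (iii) remain true if one coordinate is deleted from $V$ and $R$.*

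*Proof.* Write $V=\sum_{a=0}^bV_a$ and $R=\sum_{a=0}^bR_a$, where $(V_0,R_0)=(\sigma\xi,\xi)$ and $(V_a,R_a)=(g_a(Z_a),r_a(Z_a))$. Let $\Psi(t)=Ee^{itV}$, and let $c_3$ be a small constant.

*Large frequencies.* Write $g=f/\|f\|$. At least $cb$ components have $\|f_a\|^2\ge A_0^2/2$. Each of them is Lipschitz and has a range of length at least $c$. So the law of $f_a(Z_a)$ dominates $c$ times Lebesgue measure on an interval of length $c$. It follows that $|Ee^{itV_a}|\le1-c$ for $|t|>c_3\sqrt b$.

Expand $R^j$ into $(b+1)^j$ monomials and factorize each expectation. The Gumbel factor is $O((1+|\sigma t|)^{-3})$. Hence, for $0\le j\le3$,
$$|E[R^je^{itV}]|\le Ce^{-cb}(1+|t|)^{-3},\qquad |t|>c_3\sqrt b .$$

*Small frequencies.* Let $|t|\le c_3\sqrt b$. Every factor of $\Psi$ is within $1/2$ of $1$. Moreover $|\Psi(t)|\le e^{-t^2/4}$ and $\log\Psi(t)=-t^2/2+O((t^2+|t|^3)b^{-1/2})$. Fourier inversion proves (i).

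The tilted moments $\mu_{a,j}=E[R_a^je^{itV_a}]/Ee^{itV_a}$ satisfy
$$\mu_{a,1}=itE[R_aV_a]+O(t^2b^{-1}E|R_a|),\qquad \mu_{a,j}=ER_a^j+O(|t|b^{-1/2}E|R_a|^j).\tag{7}$$
Let $m_j$ be the sum over $a$ of the $j$th cumulants formed from these moments. We have $\sum_aE|R_a|\le C\sqrt{b\nu}$, $\sum_aER_a^2\le C\nu$, $\sum_aE|R_a|^3\le C(1+\omega\nu)$ and $|E[RV]|\le C\zeta$. So (7) yields
$$|m_1|\le C(|t|+t^2)\zeta,\qquad |m_2-k_2|\le C|t|\zeta,\qquad |m_3-k_3|\le C|t|(\omega\zeta+b^{-1/2}).$$
For $j=1,2,3$, the ratio $E[H_je^{itV}]/\Psi(t)$ equals, respectively,
$$m_1,\qquad m_1^2+m_2-k_2,\qquad m_1^3+3m_1(m_2-k_2)+m_3-k_3 .$$
Fourier inversion proves (iii). Deleting a coordinate changes $EV^2$ by $O(1/b)$ and $E[RV]$ by $O(b^{-1/2})$, which affects none of these bounds.

For (ii), differentiate $\log Ee^{itu(Z_a)}+t^2\|u\|^2/2$ as $u$ moves along the segment from $g_a$ to $g_a'$. By the first expansion in (7), the derivative is $O(|t|^3b^{-1}\|g_a-g_a'\|)$. Sum over $a$, use $\|g\|=\|g'\|=1$, and include the Gumbel factor. The two log characteristic functions then differ by at most
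$$C\big(|t|^3b^{-1/2}\|g-g'\|+t^2b^{-1}|\sigma'/\sigma-1|\big).$$
The inversion formula for distribution functions completes the proof. ∎

### S4 Proof of Theorem 2

Write $\sigma=1/\|f^*\|$, $g=\sigma f^*$ and $V_i=\sigma y(X_i)=g(Z_i)+\sigma\xi_i$. We construct $\hat g\in\mathcal G$ and $\hat\sigma\in\mathcal I$, and put $\hat f=\hat g/\hat\sigma$. Then
$$d(\hat f,f^*)\le C\big(\|\hat g-g\|+|\hat\sigma/\sigma-1|\big).\tag{8}$$

The construction has a bounded number of stages, each using fresh subsamples of size $N\asymp n$. In analysing a stage we condition on the earlier subsamples and treat their $O_P$ bounds as deterministic. This is valid on an event of probability arbitrarily close to one, and no tuning constant depends on that event.

A *score of accuracy* $\Delta$ is a function $\psi=\min\{4,\max(1,Q\circ\hat F)\}$ such that
$$\sup_{1/2\le x\le4}|Q(\hat F(x))-x|=O_P(\Delta).$$
Here $\hat F$ is the empirical distribution function of the $V_i$ in a subsample, and $Q$ is an observable nondecreasing function. The values $\psi(V_i)$ can be computed from the ordering of the $V_i$. By the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz inequalities, $Q=\Phi^{-1}$ gives accuracy $b^{-1/2}$. All scores below have $\Delta=O(b^{-1/2})$.

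The rank data actually give the ordering of $\sigma y(T_i)=\max\{V_i,\sigma y(C_i)\}$. By (A1), $\sigma y(C_i)\le Cb^{-1/2}<1/2$. So using this ordering changes neither $\hat F$ on $[1/2,\infty)$ nor, with probability tending to one, any value $\psi(V_i)$. The same holds for the comparisons in Step 1. We may therefore argue as if the ordering of the $V_i$ were observed.

**Step 1: a uniform pilot.** Let $q$ be the empirical $\Phi(2)$-quantile of the $V_i$ in a subsample. Then $q=2+O_P(b^{-1/2})$. By Lemma 3(i) with coordinate $a$ deleted,
$$P(V>q\mid Z_a=z)=\text{const}_a+\phi(2)g_a(z)+O(1/b).$$
In a fresh subsample, average $\mathbb I(V_i>q)$ over each of $\lceil1/\omega\rceil$ equal bins of $z_a$. Centre the resulting step function and divide by $\phi(2)$ to obtain $\check g_a$.

The binning error is at most $C\omega b^{-1/2}$. By Hoeffding's inequality, the largest sampling error is $O_P(\sqrt{\log n/(n\omega)})=o_P(\omega b^{-1/2})$. Also $1/b=o(\omega b^{-1/2})$. Hence, for a fixed $L_1$, the set
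$$\mathcal G_1=\{u\in\mathcal G:\ \max_a\|u_a-\check g_a\|_\infty\le L_1\omega b^{-1/2}\}$$
contains $g$ with probability tending to one. If it is empty, return any element of $\Theta$.

Given a score of accuracy $\Delta$, put
$$e(x)=\sigma^{-1}\{\psi(x)-x\}\,\mathbb I(1\le x\le4),\qquad\text{so that}\quad \|e\|_\infty\le C\sqrt b\,\Delta\le C.$$
For $u\in\mathcal G_1$, Hoeffding's inequality gives $P(|u(Z)-V|>1)\le2e^{-c/\omega^2}+Ce^{-c\sqrt b}=o(1/n)$. So in any sum over a fresh subsample weighted by $\varphi(u(Z_i))$, we may replace $\psi(V_i)$ by $\tilde V_i=V_i+\sigma e(V_i)$.

For such a weight $w=\varphi(u(Z))$, write $\langle U,U'\rangle_w=E[wUU']$. Let $\mathcal S_K$ be the space of additive functions whose components are polynomials of degree less than $p$ on each of $K$ equal cells. Let $\Pi_K$ be the $w$-orthogonal projection on $\mathcal S_K$, and $\mathcal K_K$ its kernel, which is known by (A2).

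Every $u'\in\mathcal S_K$ has $\|u'\|_\infty^2\le CbK\|u'\|^2$. Lemma 2 and componentwise Taylor approximation therefore give
$$\mathcal K_K(z,z)\le L_2bK,\qquad \|g'-\Pi_Kg'\|_w\le CK^{-p}\quad(g'\in\mathcal G),\tag{9}$$
with $L_2$ fixed. Note also that $\xi$ is $w$-orthogonal to every function of $Z$.

**Step 2: the shape from a score.** Fix $u\in\mathcal G_1$ and its weight $w$. Let $J$ be the largest integer with $2^J\le c_4\rho^{-1/p}$. Split a subsample into blocks of sizes $n_l=\lfloor N2^{l-J-1}\rfloor$, $0\le l\le J$. Starting from $u^{(-1)}=0$, put
$$u^{(l)}=u^{(l-1)}+\frac1{n_l}\sum_{i\in\text{block }l}w_i\{\psi(V_i)-u^{(l-1)}(Z_i)\}\mathcal K_{2^l}(Z_i,\cdot).$$
After the replacement in Step 1, the conditional mean of $u^{(l)}$ is $\Pi_{2^l}\tilde V$, because the spaces are nested. By (9), $D_l=E\|u^{(l)}-g\|_w^2$ satisfies
$$D_l\le C(4^{-pl}+\Delta^2)+\frac{8L_2b2^J}N\Big(D_{l-1}+\frac Cb\Big).$$
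Since $\rho^{-1/p}\le n/b$, a small $c_4$ makes the coefficient of $D_{l-1}$ at most $4^{-p}/2$. Also $2^J/N\le C\rho^2$. Induction gives $D_J\le C(\rho^2+\Delta^2)$. Let $\hat g$ be a nearest point to $u^{(J)}$ in the compact set $\mathcal G_1$. By Lemma 2,
$$\|\hat g-g\|=O_P(\rho+\Delta).\tag{10}$$

Put
$$r=(g-\hat g)/\sigma,\qquad R=r(Z)+\xi,\qquad W=R+e(V).$$
When $V\in[1,4]$, the quantity $\sigma W=\psi(V)-\hat g(Z)$ is observable. We have $\|r\|^2\le Cv$ and $\max_a\|r_a\|_\infty\le C\omega$. Consequently, for every additive $u$,
$$E|W|^k\le C_kv^{k/2},\qquad E[W^2u(Z)^2]\le Cv\|u\|^2.\tag{11}$$
The first bound is Rosenthal's inequality. The second follows from $E[r^2u^2]\le3\|r\|^2\|u\|^2+\sum_aE[r_a^2u_a^2]$, which holds for centred $u$.

**Step 3: the scale from the variance.** Now use $w=\varphi(\hat g(Z))$ and $\Pi=\Pi_{K'}$. By orthogonality,
$$\|W\|_w^2-\|\Pi W\|_w^2=\kappa_2Ew+2E[w\xi e(V)]+\|(I-\Pi)(r+e(V))\|_w^2.$$
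By (4) and (9), the last term is at most $C(\alpha_2+b\Delta^2)$.

In the middle term, replacing $w$ by $\varphi(V)$ costs at most $C\sqrt{v/b}\,\|e\|_\infty$. Lemma 3(iii), with $r=0$ and $\nu=1$, bounds $|E[\xi(\varphi e)(V)]|$ by $Cb^{-1/2}\|e\|_\infty$. So the middle term is $O(\sqrt v\Delta)$.

Using three subsamples, estimate the left side without bias by
$$\hat\vartheta=\frac1N\sum_iw_iW_i^2-\langle\hat m^{(1)},\hat m^{(2)}\rangle_w,\qquad \hat m^{(j)}=\frac1N\sum_{i\in\text{subsample }j}w_iW_i\mathcal K_{K'}(Z_i,\cdot).$$
By (11) and Lemma 2, the covariance operator of $\hat m^{(j)}$ is at most $(Cv/n)I$. It acts on a space of dimension $O(bK')$, and $\|\Pi W\|_w^2\le Cv$. Hence
$$\operatorname{Var}\hat\vartheta\le C(v^2/n+bK'v^2/n^2)\le C\alpha_2^2 .$$
The statistic $\sigma^2\hat\vartheta$ is observable, and $Ew\ge c$ is known. Let $\hat\sigma^2$ be $\sigma^2\hat\vartheta/(\kappa_2Ew)$, truncated so that $\hat\sigma\in\mathcal I$. Then
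$$|\hat\sigma/\sigma-1|=O_P\big(\min\{1,\ \alpha_2+b\Delta^2+\sqrt v\Delta\}\big).\tag{12}$$

**Step 4: a better score.** Put
$$\Delta_*=\rho b^{-1/2}+(v/b)^{1/4}n^{-1/2}\log^2n.$$
Using (A4), and treating $v=1$ and $v=b\rho^2$ separately, one checks that
$$\Delta_*\le\rho,\qquad b\Delta_*^2\le\rho,\qquad \sqrt v\Delta_*\le\rho,\qquad b^{-1}\min(1,\alpha_2)\le\rho b^{-1/2}.\tag{13}$$

In a fresh subsample put $V_i'=\hat g(Z_i)+\hat\sigma\xi_i'$, where the $\xi_i'$ are simulated independent copies of $\xi$. Let $\hat F$ and $\hat F'$ be the empirical distribution functions of the $V_i$ and $V_i'$ in this subsample. Let $Q$ be the quantile function of $\hat F'$. We claim that the resulting score has accuracy $\Delta'=\Delta_*+\Delta b^{-1/2}$.

By Lemma 3(ii), (10), (12) and (13), the distribution functions of $V$ and $V'$ differ by at most $C\Delta'$. Let $t$ be a large constant multiple of $\Delta'$, and let $x\in[0,5]$. Then $\hat F'(x+t)-\hat F(x)$ is an average of independent variables with values in $\{0,\pm1\}$. By Lemma 3(i), their mean is at least $ct$.

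Each of these variables vanishes unless $|V-x|\le t+|V-V'|$. By Bernstein's inequality and the exponential tails of $\xi$, we have $|V-V'|\le C\sqrt{v/b}\log n$ outside an event of probability $1/n$. So the second moment of each variable is at most $C\sqrt{v/b}\log n$. Bernstein's inequality now shows that $\hat F'(x+t)>\hat F(x)$, except with probability $e^{-c\log^3n}$. The same argument gives $\hat F'(x-t)<\hat F(x)$. A union bound over a grid of mesh $t$, together with monotonicity, proves the claim.

Start from accuracy $b^{-1/2}$ and run Steps 2–4 a total of $\lceil1/\eta\rceil$ times. The final score has accuracy $\Delta_*$. Run Steps 2 and 3 once more. By (13),
$$\|\hat g-g\|=O_P(\rho),\qquad \|e\|_\infty=O_P(\sqrt\rho),\qquad |\hat\sigma/\sigma-1|=O_P\big(\rho+\min(1,\alpha_2)\big).\tag{14}$$
If $v=1$ then $\alpha_2\le\rho$, and if $v\ge n^{1/(4p+1)}$ then $\alpha_2\le\alpha_3$. In these cases (8) proves the theorem.

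**Step 5: the scale from the skewness.** It remains to treat $1<v<n^{1/(4p+1)}$, where $\alpha_3<\alpha_2<1$. Here $b\ge n^{2/3}\ge v^3$, $\rho=\sqrt{v/b}$ and $\omega=(b/n)^{1/4}$. With $\zeta=v/\sqrt b$, it follows that
$$\zeta\le\sqrt\rho\le\omega,\qquad b^{-1/2}\le\rho,\qquad \omega\zeta=\sqrt{\rho\alpha_3}\le\rho+\alpha_3.\tag{15}$$
Since $\|g\|=\|\hat g\|=1$, we have $\langle r,g\rangle=\|\hat g-g\|^2/(2\sigma)=O(\zeta)$. So Lemma 3(iii) applies with $\nu=v$.

We now weight by $h(V)$, where $h=\varphi\circ\psi$. This function vanishes outside $[1,4]$, and $\bar h=Eh(V)\ge c$. Write $E_h[\cdot]=E[h(V)\,\cdot\,]/\bar h$.

*(a) The third cumulant of $W$.* With $e=e(V)$, put
$$\begin{aligned}
M_1&=E_hW=E_h[H_1+e],\\
M_2&=E_h[W^2-k_2]=E_h[H_2+2H_1e+e^2],\\
M_3&=E_h[W^3-3k_2W-k_3]=E_h[H_3+3H_2e+3H_1e^2+e^3].
\end{aligned}$$
By Lemma 3(iii), (14) and (15), $M_1$ and $M_2$ are $O(\sqrt\rho)$, and $M_3=O(\rho+\alpha_3)$. The third cumulant of $W$ under $E_h$ is exactly $k_3+M_3-3M_1M_2+2M_1^3$.

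Let $\hat k$ be its plug-in estimator from the $h$-weighted moments of a fresh subsample. By (11), the $j$th moment is $O(v^{j/2})$ and has sampling error $O_P(v^{j/2}n^{-1/2})$. Since $k_3=\kappa_3+\sum_a\int r_a^3$,
$$\hat k=\kappa_3+\sum_a\int r_a^3+O_P(\rho+\alpha_3).\tag{16}$$

*(b) Estimating $\sum_a\int r_a^3$.* Let $V^{(a)}$ and $R^{(a)}$ omit coordinate $a$, and write $x=g_a(z)$. Then
$$E[h(V)W\mid Z_a=z]=r_a(z)Eh(V^{(a)}+x)+E[R^{(a)}h(V^{(a)}+x)]+E(he)(V^{(a)}+x).$$
By Lemma 3, the three expectations are Lipschitz in $x$, with constants $C$, $C\zeta$ and $C\sqrt\rho$. Since $|x|\le Cb^{-1/2}$, (15) gives
$$E[h(V)W\mid Z_a=z]=\text{const}_a+\bar h\,r_a(z)+O(\omega b^{-1/2}).\tag{17}$$

Divide $[0,1]$ into $K=\lceil\sqrt n\rceil$ equal cells $I_k$. For $j=(a,k)$ and three fresh subsamples $l=1,2,3$, put
$$\hat\mu_j^{(l)}=\frac1N\sum_ih(V_i)W_i\{K\,\mathbb I(Z_{ia}\in I_k)-1\},\qquad \hat U=\frac1K\sum_j\hat\mu_j^{(1)}\hat\mu_j^{(2)}\hat\mu_j^{(3)}.$$
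Each $r_a$ is $C$-Lipschitz, and $1/K\le\omega b^{-1/2}$. By (17), the mean $\mu_j$ of $\hat\mu_j^{(l)}$ is therefore within $C\omega b^{-1/2}$ of $\bar h\,r_a$ throughout $I_k$. Hence
$$\Big|E\hat U-\bar h^3\sum_a\int r_a^3\Big|\le C\{v\omega b^{-1/2}+b(\omega b^{-1/2})^3\}\le C\omega\zeta.$$

By (11), the covariance matrix $\Sigma$ of $(\hat\mu_j^{(l)})_j$ satisfies $\Sigma\preceq\ell I$ with $\ell=CKv/n$. By the Schur product theorem, its $k$th entrywise power is at most $\ell^kI$. Also $\max_j|\mu_j|\le C$ and $\sum_j\mu_j^2\le CKv$. Thus
$$\begin{aligned}
\operatorname{Var}\hat U&=K^{-2}\sum_{j,j'}\{(\mu_j\mu_{j'}+\Sigma_{jj'})^3-(\mu_j\mu_{j'})^3\}\\
&\le K^{-2}\Big(3\ell\sum_j\mu_j^4+3\ell^2\sum_j\mu_j^2+\ell^3bK\Big)\le C\Big(\frac{v^2}n+\frac{Kv^3}{n^2}+\frac{bK^2v^3}{n^3}\Big)\le C\alpha_3^2 .
\end{aligned}$$

*(c) Conclusion.* Let $\hat h$ be a sample mean of $h(V_i)$. Since $\hat U=O_P(v)$, replacing $\bar h$ by $\hat h$ costs $O_P(v/\sqrt n)$. By (15) and (16),
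$$\hat k-\hat U/\hat h^3=\kappa_3+O_P(\rho+\alpha_3).$$
The left side is homogeneous of degree three in the $W_i$, so its product with $\sigma^3$ is observable. Divide that product by $\kappa_3$, take the cube root, and truncate to $\mathcal I$. This estimates $\sigma$ with relative error $O_P(\rho+\alpha_3)$, and (8) completes the proof. ∎

### S5 Proofs of Theorem 3 and Corollary 1

The lower bounds of Theorem 3 were proved in Section S2. Section S4 used only that $\Lambda_0$ is continuous and strictly increasing with $\Lambda_0(\tau_0)\ge a_1\tau_0$. This gives the upper bound in (ii).

For the upper bound in (i), Theorem 2 suffices when $v=1$. Let $v>1$, so that $b^{-1/2}\le\rho$. By (A3), $|y(t)+\log t|\le C$ on $(0,\tau]$. The subject that defines $q$ in Step 1 is uncensored with probability tending to one. Its time $T$ satisfies
$$-\log T=q/\sigma+O(1)=\{2+O_P(b^{-1/2})\}/\sigma.$$
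So $-2/\log T$, truncated to $\mathcal I$, estimates $\sigma$ with relative error $O_P(\rho)$. Combine it with $\hat g$ from (14) and apply (8). ∎

The first claim of Corollary 1 is Theorem 1 applied to a draw from (3). For the second, $\epsilon\asymp\rho$ when $v=1$. When $v>1$,
$$\alpha_3/\rho=\big(b/n^{(4p+1)/(4p+3)}\big)^{(4p+3)/2}.$$
For $b\le n^{\beta_*}$, the minimum in $\epsilon$ equals $\alpha_3$. For larger $b$, the ratio $\alpha_2/\rho$ increases with $b$ and is already a positive power of $n$ at $b=n^{\beta_*}$, while $1/\rho\to\infty$ by (A4). This proves the equivalence, and shows that $\epsilon/\rho\to\infty$ whenever $b/n^{(4p+1)/(4p+3)}\to\infty$. The last claim follows. ∎
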